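# How Many Density Estimators Can Cross-Validation Compare?

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 62G07; secondary 62G20, 60E15.

*Key words and phrases:* cross-validation, delta sequence estimator, asymptotic optimality, exponentially large families.

## Summary

Kullback–Leibler and least squares cross-validation are compared by the number of delta sequence estimators among which they can choose optimally. Let the density be bounded, and bounded away from zero where the weight function is positive. Let the candidates have kernels of bounded $L^1$ norm, uniformly vanishing bias, resolution of a common order $\lambda=o(n/\log n)$, and mean integrated square error of order $\lambda/n$.

The Kullback–Leibler method is then asymptotically optimal, for mean integrated square error and for Hellinger loss, when the logarithm of the number of candidates is $o(\lambda)$. The least squares method is optimal, for integrated square error and its mean, when this logarithm is $o(\sqrt n\log(1+\lambda/\sqrt n))$. In neither condition can $o$ be replaced by $O$, and no selector improves on the first uniformly over densities. In particular, there are families on which the Kullback–Leibler method is optimal and least squares loses an arbitrarily large factor. The least squares result extends to every square integrable density, with a condition that depends on its concentration.

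## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a distribution $P$ with density $f$ on $\mathbb R^d$. An estimator of $f$ is often chosen by optimizing a cross-validation criterion over a family $\Lambda_n$. For delta sequence estimators, Marron (1987) proved that the Kullback–Leibler and least squares criteria are both asymptotically optimal when $\#\Lambda_n$ grows polynomially. His comparison of the two largely favored least squares. Later work on least squares admits larger families (Lerasle, 2012; Arlot and Lerasle, 2016; Lerasle, Magalhães and Reynaud-Bouret, 2016). When squared bias does not dominate variance, those results reach at most $\log\#\Lambda_n=o(\sqrt n)$.

This paper strengthens both of Marron's theorems to exponential inequalities. For kernels of bounded $L^1$ norm, and under the other conditions of section 4, they give the exact order of $\log\#\Lambda_n$ up to which each method is guaranteed to work. In the setting of the summary the two orders agree when $\lambda=O(\sqrt n)$. At finer resolutions the Kullback–Leibler method can handle strictly larger families.

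Sections 2 and 3 describe the estimators and the selectors. Section 4 contains the results, and section 5 discusses them and their relation to earlier work. The proofs occupy sections 6–9.

## 2. Delta sequence estimators

Each $\theta\in\Lambda_n$ indexes a measurable kernel $\delta=\delta_\theta$, which may take negative values, and an estimator

$$\hat f_\theta(x)=n^{-1}\sum_{i=1}^n\delta(x,X_i).$$

Write $f_\theta=E\hat f_\theta$ and $B=f_\theta-f$. Each candidate has a *resolution* $\lambda=\lambda_\theta\in[1,n]$ and a number $L=L_\theta\ge1$ such that, for a fixed $C\ge 1$ and all $x,y$,

$$|\delta(x,y)|\le C\lambda,\qquad \int\delta(x,y)^2dx\le C\lambda,\qquad \int\delta(x,y)^2dy\le C\lambda,\tag{2.1}$$

$$\int|\delta(x,y)|\,dx\le L,\qquad \int|\delta(x,y)|\,dy\le L.\tag{2.2}$$

*Kernel estimators.* For a bounded integrable kernel function, $\lambda$ is the reciprocal determinant of the bandwidth matrix and $L$ is constant.

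*Histogram estimators.* Any partition into cells of volume at least $1/(C\lambda)$ qualifies, with $L=1$.

*Orthogonal series estimators.* Bounded, compactly supported wavelets have bounded $L$. Trigonometric series with rectangular partial sums have $L=O((1+\log\lambda)^d)$.

One family may contain estimators of different types.

## 3. Smoothing parameter selectors

Let $\hat f_{\theta,j}(x)=(n-1)^{-1}\sum_{i\ne j}\delta(x,X_i)$, and let $g^+=\max(g,0)$. For a weight function $0\le u\le1$, the Kullback–Leibler selector maximizes

$$KL(\theta)=\prod_{j=1}^n\Big[\hat f^+_{\theta,j}(X_j)^{u(X_j)}\exp\Big(-\int\hat f_\theta u\Big)\Big],$$

where $0^0=1$. This is the modification by Marron (1985) of the criterion of Habbema, Hermans and van den Broek (1974).

For a weight function $0\le w\le C$, the least squares selector of Rudemo (1982) and Bowman (1984) minimizes

$$LS(\theta)=\int\hat f_\theta^2w-2n^{-1}\sum_{j=1}^n\hat f_{\theta,j}(X_j)w(X_j).$$

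Ties may be broken in any measurable way.

## 4. Theorems

Assume throughout that $f\in L^2$, $n\ge 2$ and $\#\Lambda_n\ge2$. The measures of error are

$$d_I(\theta)=\int(\hat f_\theta-f)^2w,\qquad d_M(\theta)=E\,d_I(\theta),\qquad d_H(\theta)=4\int\Big(\sqrt{\hat f_\theta^+}-\sqrt f\Big)^2u .$$

Put $\rho=\rho_\theta=n\,d_M(\theta)$, and let $\theta^*$ minimize $d_M$. We assume

$$\lambda\le C\rho .\tag{4.1}$$

This holds whenever the integrated variance is at least $\lambda/(Cn)$.

For the Kullback–Leibler method we also assume, with $S=\{u>0\}$, that

$$f\le C,\qquad f\ge C^{-1}\text{ on }S,\qquad w=u/f\text{ on }S,\qquad w=0\text{ off }S.\tag{4.2}$$

Let $|A|$ denote Lebesgue measure and let $Q(t)=\sup\{P(A):|A|\le t\}$. The function $Q$ is concave. The two exponents that govern the results are

$$\Psi_\theta=\frac{\rho}{L^2},\qquad \Phi_\theta=N\log\Big(1+\frac N{nq}\Big),\quad\text{where } N=\sqrt{\frac{n\rho}{\lambda}},\quad q=L^2Q(1/\lambda).$$

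Their minima over $\Lambda_n$ are denoted by $\Psi_n$ and $\Phi_n$. If $f$ and $L$ are bounded and $\rho\asymp\lambda$ (that is, the ratio is bounded above and below), then

$$\Psi_\theta\asymp\lambda,\qquad \Phi_\theta\asymp\sqrt n\,\log(1+\lambda/\sqrt n).\tag{4.3}$$

Finally, put $\eta_\theta=\lambda/n+\sup_S|B|$, and define two variables that do not depend on $\theta$:

$$T_1=2\int fu-\frac2n\sum_{j}u(X_j)\log f(X_j),$$

$$T_2=-\int f^2w-2(P_n-P)(wf_{\theta^*}).$$

Here $P_n$ is the empirical measure.

**Theorem 1.** *Assume (2.1), (2.2), (4.1) and (4.2). For each $\varepsilon>0$ there are $c,\eta>0$, depending only on $\varepsilon$ and $C$, such that whenever $\eta_\theta\le\eta$,*

$$P\big[-2n^{-1}\log KL(\theta)<T_1+(1-\varepsilon)d_M(\theta)\big]\le e^{-c\Psi_\theta},\tag{4.4}$$

$$P\big[-2n^{-1}\log KL(\theta)>T_1+(1+\varepsilon)d_M(\theta)\big]\le e^{-c\Psi_\theta}+2ne^{-cn/\lambda},\tag{4.5}$$

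$$P\big[\,|d_H(\theta)-d_M(\theta)|>\varepsilon d_M(\theta)\big]\le2e^{-c\Psi_\theta}.\tag{4.6}$$

**Theorem 2.** *Assume (2.1), (2.2) and (4.1). For each $\varepsilon>0$ there are $c,K>0$, depending only on $\varepsilon$, $C$ and $Q(1)$, such that for every $\theta$,*

$$P\big[\,|LS(\theta)-d_I(\theta)-T_2|+|d_I(\theta)-d_M(\theta)|>\varepsilon d_M(\theta)\big]\le Ke^{-c\min(\Phi_\theta,\Phi_{\theta^*})}.$$

Call a selector $\hat\theta$ *optimal for $d$* if $d(\hat\theta)/\min_{\Lambda_n}d\to1$ in probability.

**Corollary 1.** *Assume (2.1), (2.2), (4.1), (4.2), $\max_\theta\eta_\theta\to0$ and $\lambda_{\theta^*}=o(n/\log n)$. If*

$$\log\#\Lambda_n=o(\Psi_n),$$

*then the maximizer of $KL$ is optimal for $d_M$ and $d_H$. The convergence is almost sure if also $\log n=o(\Psi_n)$.*

**Corollary 2.** *Assume (2.1), (2.2) and (4.1). If*

$$\log\#\Lambda_n=o(\Phi_n),$$

*then the minimizer of $LS$ is optimal for $d_M$ and $d_I$. The convergence is almost sure if also $\log n=o(\Phi_n)$.*

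To show that these conditions are sharp, fix $f$. Take any two kernels $\delta_0,\delta_1$, depending on $n$, that satisfy (2.1), (2.2) and (4.1) with a common $\lambda$, a common bounded $L$, and $\rho_0\asymp\rho_1$. We may take $\delta_1$ to be worse than $\delta_0$ by any fixed factor.

By *copies* of $\delta_1$ we mean kernels with three properties:

- They have the same bias as $\delta_1$.
- They satisfy (2.1), (2.2) and (4.1) with the same $\lambda$ and with bounded $C$ and $L$.
- Their values of $d_M$ are $(1+o(1))d_M(1)$, uniformly.

For a family consisting of $\delta_0$ and copies of $\delta_1$, we have $\Psi_n\asymp\Psi_0$ and $\Phi_n\asymp\Phi_0$.

**Theorem 3.** *(i) Assume (4.2) with $u=1_S$. Assume also that $\eta_0,\eta_1\to0$, $\lambda=o(n/\log n)$ and $\Psi_0\to\infty$. There is a family consisting of $\delta_0$ and copies of $\delta_1$, with $\log\#\Lambda_n=O(\Psi_n)$, on which $KL$ selects a copy with probability tending to one.*

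*(ii) Assume $w\equiv1$, $d_M(0)\to0$ and $\Phi_0\to\infty$. Assume also that, for some integer $b$ and some $t_0>0$,*

$$Q(bt)\ge2Q(t),\qquad 0<t\le t_0.\tag{4.7}$$

*For each $D>0$ there is a family consisting of $\delta_0$ and copies of $\delta_1$, with $\log\#\Lambda_n=O(\Phi_n)$, on which, with probability tending to one, $LS$ selects a copy $\hat\theta$ and $d_I(\hat\theta)\ge D\,d_I(0)$.*

Every bounded density satisfies (4.7), because $Q(t)/t\to\|f\|_\infty$ as $t\to0$. So does every density for which $Q(t)\asymp t^a$ near zero, with $a>0$.

**Corollary 3.** *Let $f=u=w=1_{[0,1]}$ and let $t\ge2$ be an integer. There are families with $\log\#\Lambda_n=O(\sqrt n\log n)$ on which, for both $d=d_M$ and $d=d_H$, the ratio $d(\hat\theta)/\min d$ tends in probability to $1$ for $KL$ and to $t$ for $LS$.*

The constants in Theorem 1 do not depend on $f$. Hence Corollary 1 holds uniformly over densities that satisfy its assumptions uniformly. In that sense no selector does better.

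**Theorem 4.** *Let $u=1_{[0,1]}$, and let $\lambda\to\infty$ through integers with $\lambda=o(n/\log n)$. There are families with $\log\#\Lambda_n\asymp\Psi_n\asymp\lambda$, and sets $\mathcal F_n$ of densities, that satisfy the other assumptions of Corollary 1 uniformly and have the following property. For every selector $\hat\theta$, the ratio $d_M(\hat\theta)/\min d_M$ is bounded and*

$$\liminf_{n\to\infty}\ \max_{f\in\mathcal F_n}E_f\,\frac{d_M(\hat\theta)}{\min d_M}\ge\frac{17}{16}.$$

## 5. Remarks

**5.1** The difference between the two methods has a simple informal explanation. A cluster of $N$ extra observations in a set of volume $1/\lambda$ changes $LS$ by about $\lambda N^2/n^2=d_M$. Its probability is roughly $e^{-\Phi_\theta}$, with constants in the exponent ignored. The log likelihood rewards a dense cluster only by an amount comparable to the negative logarithm of its probability, so such clusters cannot mislead it cheaply. The likelihood is instead vulnerable to isolated observations, which account for the last term of (4.5). This can only eliminate candidates, and so matters only at $\theta^*$.

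**5.2** Suppose that $\max_\theta\eta_\theta\to0$ and that $\log(n\#\Lambda_n)$ is small compared with both $\Psi_n$ and $n/\max\lambda$. Then Theorem 1 gives a two-sided expansion, uniformly and almost surely. This is the conclusion of Marron's Theorem 1, once his assumed equivalence of average square error and $d_M$ is used. Corollary 1 goes far beyond this range, and it does not assume uniform consistency of the leave-one-out estimators. If $\log\#\Lambda_n=o(\Phi_n)$ as well, Theorem 2 shows that $KL$ is also optimal for $d_I$.

Conditions (2.1) and (2.2) replace Marron's conditions on multiple integrals. The two sets of conditions are not formally comparable, and (4.2) bounds $f$ everywhere rather than only on $S$.

**5.3** For least squares, the closest results are those cited in section 1; see also Stone (1984) and Celisse (2014). Arlot and Lerasle (2016) treat projection estimators, and Lerasle, Magalhães and Reynaud-Bouret (2016) treat general symmetric kernels. Both assume that $f$ is bounded. Their main oracle inequalities have remainders of order $(\log\#\Lambda_n)^2/n$, which permit $\log\#\Lambda_n=o(\sqrt{\rho_{\theta^*}})$.

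For bounded $L$, Corollary 2 covers this range for every $f\in L^2$. Indeed, $Q(t)\le\|f\|_2\sqrt t$ and $\rho=O(n)$ give

$$\Phi_\theta\ge(\log 2)\min\{N,\rho/(\lambda q)\}\ge c\sqrt\rho .$$

Lerasle (2012) allows unbounded $f$ for projection estimators with resampling penalties. His condition [V] corresponds roughly to the minimum just displayed. What is added here for least squares is the logarithmic factor, the extension to general delta sequences at this scale, and the matching lower bound.

**5.4** For likelihood methods, van der Laan, Dudoit and Keleş (2004) obtain a remainder linear in $\log\#\Lambda_n$. They require a growing validation sample and candidates bounded away from zero and infinity, and their oracle uses only the training sample. Their result does not cover leave-one-out cross-validation. Penalized likelihood for rich collections of histograms, due to Castellan, is treated in Massart (2007, Chapter 7), with leading constants larger than one. Hall (1987) shows how strongly the unweighted criterion depends on tails, an issue avoided here by (4.2). I know of no earlier result that covers the leave-one-out criterion in the range of Corollary 1, or that separates the two methods as in Corollary 3.

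**5.5** As an illustration, let $f$ be uniformly continuous and satisfy (4.2), and take a bounded, compactly supported kernel function with integral one. Divide $S$ into $J$ regions. In each, choose the bandwidth from a grid of $G$ values of order $n^{-1/(d+4)}$. Then $L$ is bounded and $\log\#\Lambda_n=J\log G$.

Corollary 1 applies when $J\log G=o(n^{d/(d+4)})$, so the regions may be only slightly larger than a window. For least squares with the weight $w=u$, Corollary 2 gives the same range if $d\le4$, and $J\log G=o(\sqrt n\log n)$ if $d\ge5$. Theorem 3 concerns specially constructed families and does not assert failure for this one.

**5.6** Lemma 3 below adapts the martingale method of Houdré and Reynaud-Bouret (2003) for the inequality of Giné, Latała and Zinn (2000). Logarithmic factors of Poisson type in such inequalities are discussed by Major (2005) and Bonnet and Gusakova (2024). The use of blocks in Lemma 2 is related to the analysis of stable algorithms by Bousquet, Klochkov and Zhivotovskiy (2020). Theorem 4 is a standard argument of Assouad type, in the spirit of the aggregation lower bounds of Tsybakov (2003).

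## 6. Proof of Theorems 1 and 2

The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $C$ and on numbers and functions that have been fixed, such as $\varepsilon$.

### Proof of Theorem 1

Let $d\nu=u\,dP$. For $x\in S$ put

$$\beta(x)=\frac{B(x)}{f(x)},\qquad k(x,y)=\frac{\delta(x,y)-f_\theta(x)}{f(x)}.$$

Then $Ek(x,X_1)=0$ and $|\beta|\le C\eta_\theta$. From (2.1), (2.2) and (4.2),

$$|k|\le K\lambda,\quad Ek(x,X_1)^2\le K\lambda,\quad \int k(x,y)^2d\nu(x)\le K\lambda,\quad\int|k(x,y)|\,d\nu(x)\le2L.\tag{6.1}$$

By Schur's test, (2.2) implies that $\delta$ defines an operator of norm at most $L$ on $L^2$. Therefore

$$E\Big(\int h(x)k(x,X_1)\,d\nu(x)\Big)^2\le C\int\Big(\int h(x)u(x)\delta(x,y)\,dx\Big)^2dy\le KL^2\int h^2d\nu.\tag{6.2}$$

A *partial sum* is a random function

$$Z=\iota\beta+\gamma\sum_{i\in I}k(\cdot,X_i),\qquad \iota\in\{0,1\},\quad\gamma\in\{\tfrac1n,\tfrac1{n-1}\},\quad I\subset\{1,\dots,n\}.$$

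With $v=E\int k(x,X_1)^2d\nu(x)$, we have

$$\rho=n\int\beta^2d\nu+v,\qquad \tau(Z):=nE\int Z^2d\nu=\iota n\int\beta^2d\nu+n\gamma^2(\#I)v\le4\rho.\tag{6.3}$$

Both $\hat f_\theta/f-1$ and $\Delta_j=\hat f_{\theta,j}/f-1$ are partial sums.

For a class of random variables $T$, write $T\preceq0$ if the following holds. For each $\varepsilon>0$ there are $\alpha,\eta>0$, depending only on $\varepsilon$, $C$ and the fixed quantities, such that

$$E\exp\{\alpha(T-\varepsilon\rho)/L^2\}\le1\quad\text{whenever }\eta_\theta\le\eta .$$

This implies $P[T>2\varepsilon\rho]\le e^{-\alpha\varepsilon\Psi_\theta}$. By Jensen's and Hölder's inequalities, $\alpha$ may be decreased, and the relation is preserved by three operations:

- taking a fixed nonnegative linear combination;
- averaging any number of members of one class;
- approximation: if for each $\varepsilon>0$ there is $T_\varepsilon\preceq0$ with $T\le T_\varepsilon+\varepsilon\rho$ for small $\eta_\theta$, then $T\preceq0$.

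Note that small $\eta_\theta$ forces $n$ to be large.

**Lemma 1.** *Let $\varphi$ be measurable, with $\varphi(z)=bz^2+o(z^2)$ at zero and $|\varphi(z)|\le K|z|$. Then, over the class of all partial sums,*

$$\pm\Big[n\int\varphi(Z)\,d\nu-b\,\tau(Z)\Big]\preceq0.$$

Call a measurable function $\ell$ *of type $(a,b)$* if $\ell(z)=az+bz^2+o(z^2)$ at zero and $|\ell(z)|\le K\log(1+|z|)$ for all $z$.

**Lemma 2.** *If $\ell$ is of type $(a,b)$, then*

$$\pm\Big[\sum_{j}u(X_j)\,\ell(\Delta_j(X_j))-a\sum_j\int\Delta_j\,d\nu-b\rho\Big]\preceq0.$$

Here and below, terms with $X_j\notin S$ are zero. The two lemmas are proved in section 7.

Take $\ell(z)=\log\max(1+z,\frac12)$, which is of type $(1,-\frac12)$. Since $\sum_j\int\Delta_jd\nu=n\int(\hat f_\theta-f)u$,

$$\log KL(\theta)+\frac n2T_1\le\sum_ju(X_j)\,\ell(\Delta_j(X_j))-\sum_j\int\Delta_j\,d\nu .$$

Equality holds if $\Delta_j(X_j)\ge-\frac12$ for all $X_j\in S$. Lemma 2 now gives (4.4).

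Bernstein's inequality, applied given $X_j$, and (6.1) show that for small $\eta_\theta$,

$$P\big[\,|\Delta_j(X_j)|>\tfrac14\text{ for some }X_j\in S\big]\le2ne^{-cn/\lambda}.\tag{6.4}$$

With Lemma 2 this gives (4.5). For (4.6), apply Lemma 1 to $Z=\hat f_\theta/f-1$ and $\varphi(z)=4(\sqrt{(1+z)^+}-1)^2$, for which $b=1$. ∎

### Proof of Theorem 2

For a bounded function $h$ of two variables, let

$$\bar h(x,y)=h(x,y)-Eh(x,X_2)-Eh(X_1,y)+Eh(X_1,X_2).$$

**Lemma 3.** *Suppose that $|h|\le1$, $\sup_xE|h(x,X_1)|\le q$, $\sup_yE|h(X_1,y)|\le q$ and $N^2\ge n/C$. For $\varepsilon>0$ there are $c,K>0$, depending only on $\varepsilon$ and $C$, such that*

$$P\Big[\Big|\sum_{i\ne j}\bar h(X_i,X_j)\Big|>\varepsilon N^2\Big]\le K\exp\Big\{-cN\log\Big(1+\frac N{nq}\Big)\Big\}.$$

This is proved in section 8. In the present proof, norms and inner products carry the weight $w$.

If $0\le g\le a\lambda$ and $\int g\le a$, concavity of $Q$ gives

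$$\int gf\le\int_0^{a\lambda}Q(|\{g>t\}|)\,dt\le a\lambda Q(1/\lambda).$$

Taking $a=CL$, we obtain

$$\int|\delta(x,y)|f(y)\,dy\le H,\qquad\int|\delta(x,y)|f(x)\,dx\le H,\qquad H:=CL\lambda Q(1/\lambda).\tag{6.5}$$

In particular $|f_\theta|\le H$. Put $m=\rho/(\lambda q)=N^2/(nq)$. Then $LH=C\lambda q$ and $m\ge\Phi_\theta$.

Let $e_i=\delta(\cdot,X_i)-f_\theta$, $h(x,y)=w(x)\delta(x,y)$ and $\Gamma(y,z)=\langle\delta(\cdot,y),\delta(\cdot,z)\rangle$. Direct expansion gives

$$d_I-d_M=\frac1{n^2}\sum_{i\ne j}\bar\Gamma(X_i,X_j)+\frac2n\sum_i\langle B,e_i\rangle+\frac1{n^2}\sum_i\big(\|e_i\|^2-E\|e_i\|^2\big),$$

$$LS-d_I-T_2=-\frac2{n(n-1)}\sum_{i\ne j}\bar h(X_i,X_j)-2(P_n-P)(wg),\qquad g=f_\theta-f_{\theta^*}.$$

We bound the probability that each of the five terms exceeds $\varepsilon d_M$ in absolute value.

*The two double sums.* By (2.1), (2.2) and (6.5), both $\Gamma/(C^2\lambda)$ and $h/(C^2\lambda)$ satisfy the assumptions of Lemma 3. Also $n^2d_M/\lambda=N^2\ge n/C$. The probability is therefore at most $Ke^{-c\Phi_\theta}$.

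*The term in $B$.* Let $\xi(y)=\langle B,\delta(\cdot,y)\rangle$. Since $|B|\le H+f$, we have $|\xi|\le C(LH+H)\le K\lambda q$. By Cauchy–Schwarz and (6.5),

$$E\xi(X_1)^2\le CLH\|B\|^2\le K\lambda q\,d_M .$$

Bernstein's inequality gives the bound $2e^{-cm}$.

*The diagonal term.* Since $\|e_i\|^2\le K\lambda$, Hoeffding's inequality and (4.1) give the bound $2e^{-cN^2}$. Moreover $N^2=nqm\ge Q(1)\Phi_\theta$, because $nq\ge nQ(1/n)\ge Q(1)$.

*The term in $g$.* Let $G=H_\theta+H_{\theta^*}$. Then $|g|\le G$ and $\|g\|^2\le4d_M(\theta)$. Using $f\le|B|+H_\theta$,

$$\int w^2g^2f\le CG\big(\|g\|\,\|B\|+\|g\|^2\big)\le6CG\,d_M(\theta).$$

Bernstein's inequality gives the bound $2e^{-c\rho/G}$. Since $\rho\ge\rho_{\theta^*}$, we have $\rho/G\ge c\min(\Phi_\theta,\Phi_{\theta^*})$. ∎

### Proof of Corollaries 1 and 2

Apply (4.4) and (4.6) to every $\theta$, and (4.5) to $\theta^*$ alone. Outside an event of probability at most

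$$4\#\Lambda_ne^{-c\Psi_n}+2ne^{-cn/\lambda_{\theta^*}},$$

we have $(1-\varepsilon)d_M(\hat\theta)\le(1+\varepsilon)d_M(\theta^*)$, and $|d_H/d_M-1|\le\varepsilon$ throughout $\Lambda_n$. The bound tends to zero, and it is summable if $\log n=o(\Psi_n)$. This proves Corollary 1. Corollary 2 follows in the same way from Theorem 2, with the bound $K\#\Lambda_ne^{-c\Phi_n}$. ∎

## 7. Proof of Lemmas 1 and 2

### Proof of Lemma 1

First let $\chi$ be one of the functions

$$\chi_1(z)=\frac{z^2}{1+z^2},\qquad\chi_2(z)=\frac{z^4}{(1+z^2)^{3/2}}.$$

Each satisfies $0\le\chi(z)\le z^2$ and has bounded first and second derivatives. We show that $Y=n\int\chi(Z)\,d\nu$ satisfies $\pm(Y-EY)\preceq0$.

Relabel the sample so that $I=\{1,\dots,r\}$. Let $E_j$ denote conditional expectation given $X_1,\dots,X_j$, and put

$$Z_j=\iota\beta+\gamma\sum_{i\le j}k(\cdot,X_i),\qquad \psi_j(x,z)=E\chi\Big(z+\gamma\sum_{j<i\le r}k(x,X_i)\Big).$$

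We suppress the argument $x$. The function $\psi_j$ is nonnegative, and its first two derivatives in $z$ are bounded by $K$. Consequently $(\psi_j')^2\le2K\psi_j$.

Consider the martingale

$$M_j=\lambda+E_jY=\lambda+n\int\psi_j(Z_j)\,d\nu .$$

Its increments are $D_j-E_{j-1}D_j$, where

$$D_j=n\int[\psi_j(Z_j)-\psi_j(Z_{j-1})]\,d\nu .$$

By (6.1), $|D_j|\le KL$. By Taylor's formula and (6.1),

$$D_j=n\gamma\int\psi_j'(Z_{j-1})\,k(\cdot,X_j)\,d\nu+r_j,\qquad|r_j|\le K\lambda/n .$$

The first term has conditional mean zero, so $|E_{j-1}D_j|\le K\lambda/n$. Since $M_{j-1}\ge\lambda$, it follows that

$$n\int\psi_j(Z_{j-1})\,d\nu=M_{j-1}-\lambda-E_{j-1}D_j\le KM_{j-1}.$$

Now (6.2) and $\lambda\le n$ give

$$E_{j-1}D_j^2\le KL^2\int\psi_j(Z_{j-1})\,d\nu+K\lambda^2/n^2\le KL^2M_{j-1}/n .$$

Use $e^x\le1+x+x^2$ for $|x|\le1$. There is then a constant $K_1$ such that

$$E_{j-1}e^{aM_j}\le\exp\{(a+K_1L^2a^2/n)M_{j-1}\},\qquad|a|\le1/(K_1L^2).\tag{7.1}$$

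Start from $a_0=a$ with $|a|\le1/(4K_1L^2)$, and set $a_{i+1}=a_i+K_1L^2a_i^2/n$. By induction, for $i\le n$,

$$a\le a_i\le a+4K_1L^2a^2i/n,\qquad|a_i|\le2|a| .$$

We may therefore apply (7.1) $r$ times. Since $M_0\le\lambda+\tau(Z)\le K\rho$, this gives

$$Ee^{a(Y-EY)}\le\exp(4K_1L^2a^2M_0)\le\exp(KL^2a^2\rho).$$

Taking $a=\pm\alpha/L^2$ with $\alpha$ small proves that $\pm(Y-EY)\preceq0$.

Next we evaluate the means. Let $\zeta=Z(x)-\iota\beta(x)$. By (6.1),

$$E\zeta^4\le3(E\zeta^2)^2+K(\lambda/n)^2E\zeta^2\le K(\lambda/n)E\zeta^2 .$$

Hence $EZ(x)^4\le K\eta_\theta EZ(x)^2$ when $\eta_\theta\le1$. Write $Y_i=n\int\chi_i(Z)\,d\nu$. The inequalities $|\chi_1(z)-z^2|\le z^4$ and $\chi_2(z)\le z^4$ give

$$|EY_1-\tau(Z)|+EY_2\le K\eta_\theta\rho .$$

Thus $\pm(Y_1-\tau(Z))\preceq0$ and $Y_2\preceq0$.

For a general $\varphi$ and any $\varepsilon>0$ there is $K_\varepsilon$ with $\varphi\le(b+\varepsilon)\chi_1+K_\varepsilon\chi_2$. Near zero this follows from the expansion of $\varphi$. Elsewhere it follows from the linear growth of $\chi_2$. Therefore

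$$n\int\varphi(Z)\,d\nu-b\,\tau(Z)\le(b+\varepsilon)(Y_1-\tau(Z))+K_\varepsilon Y_2+4\varepsilon\rho .$$

This proves the assertion with the plus sign. For the minus sign, replace $\varphi$ by $-\varphi$. ∎

### Proof of Lemma 2

Since $-\ell$ is of type $(-a,-b)$, it is enough to treat the plus sign.

*Step 1: predictable sums.* Let $J\subset\{1,\dots,n\}$, and let $W_j$, $j\in J$, be partial sums. Suppose that in some fixed ordering of the sample each $W_j$ involves only observations that precede $X_j$. We claim that, for any $\ell$ of type $(a,b)$,

$$T=\sum_{j\in J}\Big[u(X_j)\,\ell(W_j(X_j))-a\int W_j\,d\nu-\frac bn\tau(W_j)\Big]\preceq0.\tag{7.2}$$

Choose $\kappa>0$ so small that $\kappa|\ell(z)|\le\log(1+|z|)$. The function

$$\varphi_\kappa(z)=\kappa^{-1}(e^{\kappa\ell(z)}-1)-az$$

then satisfies the assumptions of Lemma 1, with coefficient $b_\kappa=b+\kappa a^2/2$. Put

$$T'=\sum_{j\in J}\Big[u(X_j)\,\ell(W_j(X_j))-\kappa^{-1}\int(e^{\kappa\ell(W_j)}-1)\,d\nu\Big].$$

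For $0\le u\le1$, convexity gives $e^{ut}\le1+u(e^t-1)$. Successive conditioning therefore yields $Ee^{\kappa T'}\le1$, and so $T'\preceq0$. Finally,

$$T\le T'+\frac1n\sum_{j\in J}\Big[n\int\varphi_\kappa(W_j)\,d\nu-b_\kappa\tau(W_j)\Big]+2\kappa a^2\rho .$$

The middle term is an average of zeros and of variables covered by Lemma 1. As $\kappa$ may be arbitrarily small, (7.2) follows.

*Step 2: a pointwise inequality.* Let $z^\circ$ denote the point of $[-1,1]$ nearest to $z$. Given $\varepsilon>0$, define

$$\ell_0(z)=az^\circ+(b+\varepsilon)(z^\circ)^2+K_\varepsilon\log(1+z^4),\qquad\ell_1(z)=az^\circ+K_\varepsilon\log(1+z^2).$$

These are of types $(a,b+\varepsilon)$ and $(a,K_\varepsilon)$. If $K_\varepsilon$ is large enough, then

$$\ell(z+s+t)\le\ell_0(z)+\ell_1(s)+\ell_1(t)\qquad\text{for all real }z,s,t.\tag{7.3}$$

To see this, note first that in a small neighborhood of the origin,

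$$\ell(z+s+t)\le a(z+s+t)+(b+\tfrac\varepsilon2)(z+s+t)^2\le a(z+s+t)+(b+\varepsilon)z^2+K(s^2+t^2).$$

Outside that neighborhood, put $M=\max(|z|,|s|,|t|)$. The three logarithms multiplying $K_\varepsilon$ sum to at least $c\log(2+M)$. Every other term in (7.3) is at most $K\log(2+M)$ in absolute value.

*Step 3: blocks.* Fix an integer $V$. For $n\ge V$, divide the indices into $V$ blocks, each of size at most $2n/V$. Let $\gamma=1/(n-1)$. For $j$ in the block $J$, write $\Delta_j=W_J+F_j+F_j'$, where

$$W_J=\beta+\gamma\sum_{i\notin J}k(\cdot,X_i),\qquad F_j=\gamma\sum_{i\in J,\,i<j}k(\cdot,X_i),\qquad F'_j=\gamma\sum_{i\in J,\,i>j}k(\cdot,X_i).$$

By (6.3),

$$|\tau(W_J)-\rho|+\tau(F_j)+\tau(F_j')\le K\rho/V .$$

Apply (7.3) to this decomposition at $x=X_j$. Then use Step 1 a total of $V+2$ times:

- for each block $J$, with $\ell_0$ and $W_J$, placing that block last;
- for all the $F_j$, with $\ell_1$, in the natural order;
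- for all the $F_j'$, with $\ell_1$, in the reverse order.

The linear terms add up exactly to $a\sum_j\int\Delta_jd\nu$. Hence the variable in Lemma 2 is at most

$$T''+\varepsilon\rho+K(|b|+\varepsilon+K_\varepsilon)\rho/V,\qquad\text{with }T''\preceq0 .$$

Choosing first $\varepsilon$ small and then $V$ large completes the proof. ∎

## 8. Proof of Lemma 3

We use two known inequalities. The first is due to Freedman (1975) and contains Bennett's inequality. If martingale differences $\xi_j$ are bounded in absolute value by $b$, and $V$ is the sum of their conditional variances, then

$$P\Big[\Big|\sum\xi_j\Big|\ge t,\ V\le v\Big]\le2\exp\Big\{-\frac t{2b}\log\Big(1+\frac{bt}v\Big)\Big\}.\tag{8.1}$$

The second is a consequence of Talagrand's inequality in the form of Bousquet (2002). Let $\xi_1,\dots,\xi_n$ be independent, identically distributed and centered in a separable Hilbert space. Suppose that $\|\xi_i\|\le b$, and that $E\langle\xi_i,g\rangle^2\le\sigma^2$ whenever $\|g\|\le1$. Then $Y=\|\sum\xi_i\|$ satisfies

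$$P\big[Y>2EY+\sigma\sqrt{2nx}+\tfrac43bx\big]\le e^{-x},\qquad x>0.\tag{8.2}$$

After symmetrizing $h$ and replacing it by $\bar h/4$, we may assume that $h$ is symmetric and $h=\bar h$. The assumptions of the lemma still hold. Put

$$g_j=\sum_{i<j}h(X_i,\cdot),\qquad R=\frac N{nq},\qquad\kappa=\log(1+R),\qquad\Phi=N\kappa .$$

Since $\varepsilon$ is arbitrary, it suffices to bound $P[\,|\sum_jg_j(X_j)|>2\varepsilon N^2]$.

*Conditional variances.* In $L^2(P)$ the vectors $h(X_i,\cdot)$ satisfy the assumptions of (8.2) with $b=\sqrt q$ and, by Schur's test, $\sigma=q$. Any sum of at most $n$ of them has expected norm at most $\sqrt{nq}$. Ottaviani's maximal inequality therefore gives

$$P\Big[\max_j\|g_j\|>t+2\sqrt{nq}\Big]\le2P[\|g_{n+1}\|>t].$$

Apply (8.2) with $x=\Phi$. We have $\sqrt{nq}\le N\sqrt{Cq}$ and

$$q\sqrt{2n\Phi}=N\sqrt{2q\kappa/R}\le N\sqrt{2q}.$$

Thus, with probability at least $1-2e^{-\Phi}$, we have $\max_j\|g_j\|\le KN\sqrt q\,(1+\kappa)$. On this event

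$$\sum_{j\le n}\|g_j\|^2\le v:=KN^3(1+\kappa)^2/R.\tag{8.3}$$

*Truncation.* Let $M=N+nq$. Given $X_j$, inequality (8.1) with $b=1$ and variance bound $nq$ yields

$$P[\,|g_j(X_j)|>M]\le2(2+R)^{-N/2}\le p:=2\cdot2^{-N/4}e^{-\Phi/4}.$$

Since $N^2\ge n/C$, we have $n^2p\le Ke^{-\Phi/4}$.

Let $Y_j=g_j(X_j)1\{|g_j(X_j)|\le M\}$ and $\mu_j=E[Y_j\mid X_1,\dots,X_{j-1}]$. The variable $g_j(X_j)$ is conditionally centered and bounded by $n$, so $E\sum_j|\mu_j|\le n^2p$. Outside an event of probability at most $Ke^{-\Phi/4}$, therefore, $Y_j=g_j(X_j)$ for all $j$ and $\sum_j|\mu_j|\le\varepsilon N^2$.

*Conclusion.* Apply (8.1) to $Y_j-\mu_j$, with $b=2M=2N(1+R)/R$, $t=\varepsilon N^2$, and $v$ from (8.3). The exponent has absolute value

$$\frac{\varepsilon NR}{4(1+R)}\log\Big(1+\frac{2\varepsilon e^\kappa}{K(1+\kappa)^2}\Big)\ge cN\,\frac{R(1+\kappa)}{1+R}\ge cN\kappa .$$

The last inequality holds because $R\ge\kappa$. ∎

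## 9. Proof of Theorems 3 and 4

### A family of sign functions

Let $A$ have finite volume, and let $r,J\ge1$ be integers. By Lyapunov's convexity theorem, $A$ can be divided into $2rJ$ cells $A_{kj},A'_{kj}$ ($k\le r$, $j\le J$) of equal volume and equal probability. Let $\Sigma$ consist of the $(2J)^r$ functions

$$s=\sum_{k=1}^r\pm\big(1_{A_{k,j_k}}-1_{A'_{k,j_k}}\big).$$

Each satisfies $\int sf=0$ and has support of volume $|A|/J$. With $n_{kj},n'_{kj}$ denoting the cell counts, put

$$Y=\max_{s\in\Sigma}\sum_is(X_i)=\sum_k\max_j|n_{kj}-n'_{kj}| .$$

Deleting $X_i$ changes $Y$ by at most $1_A(X_i)$. The Efron–Stein inequality therefore gives

$$\operatorname{var}Y\le nP(A).\tag{9.1}$$

Suppose that $J=1$ and $\mu=nP(A)/r\ge1$. Each difference of counts has second moment $\mu$ and fourth moment at most $4\mu^2$. By Hölder's inequality,

$$\tfrac12\sqrt{rnP(A)}\le EY\le\sqrt{rnP(A)}.\tag{9.2}$$

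Suppose instead that $P(A)=r/n$, with $J$ arbitrary. For each $k$, the corresponding $2J$ cells together contain exactly one observation with probability at least $1/e$. Hence

$$EY\ge r/e.\tag{9.3}$$

### Proof of Theorem 3(i)

Take $A=S$, $J=1$ and $r=\lceil K_0\rho_0\rceil$, where $K_0$ is a large constant. Then $r\to\infty$, and $r=o(n)$ because $\eta_0\to0$. Define

$$\delta_s(x,y)=\delta_1(x,y)+\tfrac14f(x)s(x)s(y),\qquad s\in\Sigma .$$

The term added to $\hat f_1$ has mean zero and expected squared weighted norm at most $1/n$. Since $|S|\le C$, these kernels are copies of $\delta_1$. Also $\log\#\Sigma=O(\Psi_0)$.

By (9.1) and (9.2), with probability tending to one,

$$rP(S)/5\le Y^2/n\le2r .$$

Let $s$ attain $Y$. Passing from $\delta_1$ to $\delta_s$ leaves $\int\hat fu$ unchanged, and adds to $\Delta_j(X_j)$ the quantity

$$e_j=\frac{s(X_j)\,(Y-s(X_j))}{4(n-1)}.$$

On the event above, $\max_j|e_j|\to0$ and

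$$\sum_j(e_j-2e_j^2)\ge\frac{Y^2-n}{4(n-1)}-\frac{n(Y+1)^2}{8(n-1)^2}\ge\frac{Y^2}{9n}$$

for large $n$.

Now apply (6.4), and Lemma 2 with $\ell(z)=\min(z^2,1)$, to the kernel $\delta_1$. With probability tending to one, $|\Delta_j(X_j)|\le\frac14$ for all $X_j\in S$, and $\sum_ju(X_j)\Delta_j(X_j)^2\le2\rho_1$. For $z\ge-\frac12$ we have $z-z^2\le\log(1+z)\le z$. Hence

$$\log KL(s)-\log KL(1)\ge\sum_ju(X_j)\big(e_j-2e_j^2-2\Delta_j(X_j)^2\big)\ge\frac{rP(S)}{45}-4\rho_1 .$$

By Theorem 1, $\log KL(0)-\log KL(1)\le\rho_1$ with probability tending to one. For $K_0$ large, therefore, $KL(s)>KL(0)$. ∎

### Proof of Theorem 3(ii)

Write $Q=Q(1/\lambda)$, let $N$ be the value for $\delta_0$, and put $N'=K_0N$ with $K_0\ge1$ a large constant. Then

$$N\to\infty,\qquad N=o(n),\qquad N^2/(nQ)\ge\Phi_0\to\infty,\qquad \Phi_0\asymp N\log(1+N/(nQ)).$$

We choose $\Sigma$ in one of two ways.

*Case $N'\le nQ$.* Take $A$ with $|A|=1/\lambda$ and $P(A)=Q$. Let $J=1$ and $r=\lfloor N'^2/(nQ)\rfloor\le nQ$. Then $\log\#\Sigma=r\log2=O(\Phi_0)$, and (9.2) gives $EY\ge N'/3$.

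*Case $N'>nQ$.* Let $r=\lceil N'\rceil$ and $i=\lceil\log_2(r/(nQ))\rceil$. By (4.7), for large $n$,

$$Q(b^i/\lambda)\ge\min(2^iQ,Q(t_0))\ge r/n .$$

There is thus a set $A\subset\{f>0\}$ with $P(A)=r/n$ and $1/\lambda<|A|\le b^i/\lambda$. Take $J=\lceil\lambda|A|\rceil\le b^i$. Then $\log\#\Sigma=r\log(2J)=O(\Phi_0)$, and (9.3) gives $EY\ge N'/3$.

In both cases $nP(A)=o(N^2)$, so (9.1) shows that $P[Y\ge N'/4]\to1$. Also, every $s\in\Sigma$ has support of volume between $1/(2\lambda)$ and $1/\lambda$. Define

$$\delta_s(x,y)=\delta_1(x,y)+\lambda s(x)s(y),\qquad y_s=\sqrt\lambda\,|P_ns| .$$

The difference $\hat f_s-\hat f_1=\lambda(P_ns)s$ has mean zero, and

$$\tfrac12y_s^2\le\|\hat f_s-\hat f_1\|^2\le y_s^2,\qquad Ey_s^2\le\lambda Q/n\le d_M(0)/\Phi_0.\tag{9.4}$$

So these kernels are copies of $\delta_1$. Since $\int sf=0$,

$$LS(s)-LS(1)=2\langle\hat f_s-\hat f_1,\hat f_1-f\rangle+\|\hat f_s-\hat f_1\|^2-\frac{2n}{n-1}y_s^2+\frac{2\lambda}{n-1}P_ns^2 .$$

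The first term is at most $2y_s\sqrt{d_I(1)}$ in absolute value. Consequently

$$-5y_s^2-d_I(1)\le LS(s)-LS(1)\le-\tfrac12y_s^2+2d_I(1)+4\lambda/n.\tag{9.5}$$

Apply Theorem 2 to the pair $\{\delta_0,\delta_1\}$. There is a constant $K_1$, not depending on $K_0$, such that with probability tending to one each of

$$d_I(0),\qquad d_I(1),\qquad|LS(0)-LS(1)|,\qquad\lambda/n$$

is at most $K_1d_M(0)$. On the event $Y\ge N'/4$ we have $\max_sy_s^2\ge K_0^2d_M(0)/16$.

For large $K_0$, the upper bound in (9.5) shows that $LS$ selects some $\hat s\in\Sigma$. The lower bound then gives

$$5y_{\hat s}^2\ge(K_0^2/32-7K_1)\,d_M(0).$$

By (9.4), $\sqrt{d_I(\hat s)}\ge y_{\hat s}/\sqrt2-\sqrt{K_1d_M(0)}$. If $K_0$ is large enough, then $d_I(\hat s)\ge D\,d_I(0)$. ∎

### Proof of Corollary 3

Let $\lambda=\lfloor n^{3/4}\rfloor$. Let $\delta_0$ and $\delta_1$ be the regular histograms on $[0,1]$ with $\lambda$ and $t\lambda$ bins. Both are unbiased, with $\rho_0=\lambda-1$ and $\rho_1=t\lambda-1$.

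Take the family of Theorem 3(ii). Its kernels vanish outside $[0,1]^2$, so the weights $1$ and $1_{[0,1]}$ are equivalent. By (4.3),

$$\log\#\Lambda_n=O(\sqrt n\log n)=o(\Psi_n).$$

Corollary 1 applies to $KL$, while $LS$ selects a copy of $\delta_1$ with probability tending to one. By (4.6), $d_H/d_M\to1$ in probability, uniformly over the family. ∎

### Proof of Theorem 4

Let $\delta_0$ be the regular histogram on $[0,1]$ with $\lambda$ bins. Let $h_k$ equal $1$ on the left half of the $k$th bin, $-1$ on its right half, and $0$ elsewhere. Put $a^2=\lambda/(16n)$. For $\sigma\in\{-1,1\}^\lambda$ define

$$p_\sigma=1_{[0,1]}+a\sum_k\sigma_kh_k,\qquad\delta_\sigma(x,y)=\delta_0(x,y)+a\sum_k\sigma_kh_k(x)\,1_{[0,1]}(y).$$

Let $\mathcal F_n=\{p_\sigma\}$ and $\Lambda_n=\{\delta_\sigma\}$. Under $p_\sigma$, the estimator indexed by $\sigma'$ has mean $p_{\sigma'}$. The required assumptions thus hold uniformly, with $L=2$. Writing $\mathrm{Ham}$ for Hamming distance, we have uniformly

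$$d_M(\sigma')=(1+o(1))\,\frac\lambda n\Big(1+\frac{\mathrm{Ham}(\sigma,\sigma')}{4\lambda}\Big).$$

In particular $\Psi_n\asymp\lambda$, and the ratio in the theorem is bounded.

If $\mathrm{Ham}(\sigma,\sigma')=1$, the Kullback–Leibler divergence between the two laws of the sample is at most $8na^2/\lambda=\frac12$. Their total variation distance is then at most $\frac12$. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every $\hat\sigma$ satisfies $\max_\sigma E_\sigma\mathrm{Ham}(\sigma,\hat\sigma)\ge\lambda/4$. The theorem follows. ∎
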